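# Output Distributions Determine Hidden Representations Across Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Two softmax models with the same conditional distribution have linearly related representations in their last layer, and this conclusion is stable under the logit distance. We ask what the distribution determines about the earlier layers when the two architectures are unrelated. We consider all networks built from algebraic operations, exponentials and logarithms, including tanh and SiLU perceptrons and LLaMA-type transformers. For continuous inputs, we prove that a network computing a distribution with the fewest exponentials and logarithms is contained in every other network computing it. One linear map reads off all of its hidden pre-activations, and another exactly reproduces the effect of steering them. We characterize these minimal networks and show that perceptrons and transformers are minimal for almost all weights. For students with bounded weights, a power of the logit distance bounds the error of both maps. For a finite vocabulary, we prove that any student matching a generic transformer on a corpus reproduces its computation above the first attention layer, text by text, apart from polynomially many memorized prefixes.

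## 1 Introduction

Networks trained on similar data often arrive at similar internal features, even when their architectures differ (Huh et al., 2024). Interpretability relies on this regularity: a feature or circuit found in one model is of wider interest if other models with the same behavior contain it too. Whether behavior forces such agreement is a question of identifiability.

For the last layer, the answer is known. Under a diversity condition, equal conditional distributions imply linearly equivalent embeddings, whatever the architectures (Khemakhem et al., 2020; Roeder et al., 2021). Small KL divergence does not give an approximate version of this statement (Nielsen et al., 2025), but small logit distance does (Nielsen et al., 2026). These arguments invert the linear readout, so they stop at the last layer. Results that reach earlier layers compare networks within a prescribed class, such as tanh perceptrons or attention networks (App. A).

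We ask what two networks with the same distribution must have in common *in all layers, when neither architecture is prescribed*. We show that each distribution has a smallest hidden representation, unique up to an invertible affine map. It suffices to compute the distribution, and every network computing the distribution contains it linearly and responds in the same way when it is steered. This is an analogue, for deep networks, of the minimal realization theorem for linear systems (Kalman, 1963).

For distillation, this means that an exact student of a generic teacher cannot find a different mechanism, however wide or deep it is. Our contributions are:

- We prove that a minimal network is a linear causal abstraction of every network with the same distribution, with no assumption on the weights (§3.1).
- We give a diversity condition that is necessary and sufficient for minimality, and verify it for almost all perceptrons and transformers (§3.2).
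- We prove that logit distance bounds the dissimilarity of hidden layers across architectures (§3.3).
- For token inputs, we prove that a student must memorize or reproduce the teacher's hidden computation (§4).
- We give examples that mark the limits of these statements (§5).

## 2 Preliminaries

**Model family.** A model assigns to an input $x$ the distribution $p(\cdot\mid x)=\mathrm{softmax}(u(x))$ over $k\ge2$ labels. Logits are centered, so two models have the same distribution exactly when they have the same $u$. For a sequence model, $u$ lists the logits at all positions. Following Nielsen et al. (2026), the logit distance is given by
$$d_{\rm logit}^2(p,p')=\mathbb E_{x\sim p_x}\|u(x)-u'(x)\|^2 .$$

**Definition 2.1 (Network).** Let $\mathcal X\subseteq\mathbb R^d$ be open and connected. A *network* is a finite list of real-analytic functions $g_1,g_2,\dots$ on $\mathcal X$, called nodes, some of which are designated as logits. Each node is of one of three kinds:

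1. *Algebraic:* for a given real polynomial $\Phi_i$, we have $\Phi_i(x,g_1,\dots,g_i)\equiv0$ and $\partial_{g_i}\Phi_i(x,g_1,\dots,g_i)\not\equiv0$.
2. $g_i=\exp g_j$, with $j<i$.
3. $g_i=\log g_j$, with $j<i$ and $g_j>0$.

Nodes of the last two kinds are *gates*. A gate links two nodes of the form $a_l$ and $e^{a_l}$, and we call $a_l$ its *pre-activation*. We write $a=(a_1,\dots,a_n)$ for the vector of all pre-activations.

Algebraic nodes cover linear layers, convolutions, products, quotients and normalization. Gates add softmax attention, sigmoid, tanh, SiLU, softplus and the tanh form of GELU.

**Steering.** To steer a network by $\tau\in\mathbb R^n$, replace gate $l$ by $\exp(g_j+\tau_l)$ or $\log g_j-\tau_l$ and recompute the later nodes. For tanh neurons and attention heads, this adds a vector to the pre-activations or attention scores.

Call $x$ *regular* if no $\partial_{g_i}\Phi_i$ vanishes there. At regular $x$, the implicit function theorem defines the steered nodes $g_i(x;\tau)$ for small $\tau$. Identities between steered nodes are asserted for such $x$ and $\tau$. A network is *smooth* if its steered nodes extend analytically to $\mathcal X\times\mathbb R^n$. Between smooth networks, the identities hold for every input and for steering of any size.

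A steering $\tau$ is *admissible* if $q^\top\tau=0$ for every $q\in\mathbb Q^n$ such that $q^\top a$ is constant. For example, two copies of one neuron must be steered equally.

**Two architectures.** A *perceptron* has layers $h^\ell=\psi(W^\ell h^{\ell-1}+b^\ell)$, with $h^0=x$, and a linear readout. Here $\psi$ is the sigmoid $\sigma$, tanh or SiLU. Since $\psi(z)$ is rational in $z$ and $e^z$, each neuron has one gate.

A *transformer* has a residual stream $h_t\in\mathbb R^m$, $m\ge2$, at each position $t$. Write $\bar h=h/\sqrt{1+\|h\|^2}$, which is RMSNorm after rescaling the weights. Attention and MLP sublayers alternate, starting with attention. Each head adds to $h_t$ the vector
$$OV\,\frac{\bar h_t+\sum_{t'<t}e^{a_{tt'}}\,\bar h_{t'}}{1+\sum_{t'<t}e^{a_{tt'}}},\qquad a_{tt'}=\bar h_t^\top Q^\top\big(R^{t-t'}K\bar h_{t'}-K\bar h_t\big).$$
This is causal softmax attention with rotary positions, where $R$ is a fixed rotation of infinite order. Heads in a sublayer may share $K$ and $V$. Each SwiGLU neuron adds
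$$o\,(v^\top\bar h_t)(w^\top\bar h_t)\,\sigma(w^\top\bar h_t)$$
and has pre-activation $w^\top\bar h_t$. We call heads and neurons *units*, and $O$ or $o$ their *output weights*. The logits are the centered entries of $G\bar h_t$ after the last sublayer. The initial states are free input vectors $x_t$ in §3 and token embeddings $E(x_t)$ in §4.

Both architectures are smooth. In a transformer, $a$ contains all attention log-odds. The normalized residual stream entering an MLP is a linear function of $a$ whenever the vectors $w$ of that MLP span $\mathbb R^m$.

## 3 Minimal Networks and Connection to Representational Similarity

We first define the reference network and the sense in which other networks contain it.

**Definition 3.1.** A network is *minimal* if no network with the same distribution has fewer gates.

**Definition 3.2.** A network $\mathcal N$ is a *linear abstraction* of a network $\mathcal N'$ if there are rational matrices $\Lambda,\Gamma$ and a real vector $c$ with the following properties. We have $\Lambda\Gamma=I$, the range of $\Gamma$ is admissible for $\mathcal N'$, and every admissible steering $\tau'$ of $\mathcal N'$ satisfies
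$$a(x;\Lambda\tau')=\Lambda a'(x;\tau')+c,\qquad u(x;\Lambda\tau')=u'(x;\tau'). \tag{1}$$

At $\tau'=0$, this says that one linear probe recovers all pre-activations of $\mathcal N$ from those of $\mathcal N'$. At $\tau'=\Gamma\tau$, it says that each steering $\tau$ of $\mathcal N$ can be carried out in $\mathcal N'$, with the same effect on the probed features and on the output. Thus (1) is an exact causal abstraction for this family of interventions (Rubenstein et al., 2017; Geiger et al., 2021).

### 3.1 Minimal Networks Are Shared by All Architectures

The following is our main result (proof in App. C).

**Theorem 3.3 (Linear identifiability of all layers).** *A minimal network is a linear abstraction of every network with the same conditional distribution. If both networks are minimal, then $\Lambda$ is invertible.*

Every distribution computed by a network has a minimal network. Hence *any* two networks with the same distribution have a common linear abstraction, which computes that distribution on its own. What they do not share is inert: an admissible steering with $\Lambda\tau'=0$ never changes the output. The theorem requires no genericity and no relation between widths, depths or activation functions.

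### 3.2 Diversity Characterizes Minimality

Minimality compares a network with all possible architectures. Nevertheless, it can be expressed in terms of the network alone.

**Assumption 3.4 (Hidden diversity).** For every nonzero $q\in\mathbb Q^n$:

- **(D1)** the function $q^\top a(x)$ is not constant;
- **(D2)** the function $\frac{d}{ds}u(x;sq)\big|_{s=0}$ is not identically zero.

These conditions play the roles of controllability and observability in linear systems.

**Theorem 3.5.** *A network is minimal if and only if it satisfies (D1) and (D2). Under (D2) alone, its pre-activations are affine functions of the pre-activations of every network with the same distribution.*

The proof is in App. C. Condition (D2) holds whenever the Jacobian $\partial u/\partial\tau$, stacked over finitely many inputs, has full column rank. It can therefore be certified for a given trained model. Both conditions are also typical (proof in App. D).

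**Proposition 3.6.** *Perceptrons and transformers of any width and depth are minimal for Lebesgue-almost all weights.*

For almost every transformer, then, every attention log-odds and every neuron pre-activation is linearly present in every network that has the same distribution.

### 3.3 Logit Distance Bounds Hidden-Layer Dissimilarity

We now allow the distributions to differ. A *smooth architecture* is a family of networks, indexed by weights $\theta'\in\mathbb R^{P'}$, whose steered nodes are jointly analytic in $(x,\tau',\theta')$.

**Theorem 3.7.** *Fix a smooth minimal teacher, a smooth student architecture, a compact set $\mathcal K$ of student weights, and a density $p_x$ with compact support in $\mathcal X$. There are $C,\alpha>0$ and a finite list of pairs $(\Lambda,\Gamma)$ with the following property. For every $\theta'\in\mathcal K$, some pair in the list and some vector $c$ satisfy*
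$$\|a(x;\tau)-\Lambda a'(x;\Gamma\tau)-c\|+\|u(x;\tau)-u'(x;\Gamma\tau)\|\le C\,d_{\rm logit}(p,p')^{\alpha} \tag{2}$$
*for all $x\in\operatorname{supp}p_x$ and $\|\tau\|\le1$.*

*If a teacher representation $h$ is affine in $a$ and has nonsingular covariance, then its mean canonical correlation with $a'$ satisfies*
$$m_{\rm CCA}(h,a')\ge1-C_h\,d_{\rm logit}(p,p')^{2\alpha}.$$

The proof is in App. E. The last inequality carries the mean CCA guarantee of Nielsen et al. (2026) to hidden layers. The exponent must depend on the student architecture (Example 5.2).

## 4 Applications: Distillation and Interpretability

**Knowledge distillation.** A language model is distilled by matching its next-token probabilities on a finite corpus. A large student can do this with a lookup table, so Theorem 3.3 cannot hold as stated. We show that memorization is the only alternative to copying the teacher, and we bound how much can be memorized.

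Let $S$ be a finite set of texts whose first two tokens differ, as happens with a start token. The teacher is a transformer with weights $\theta$ and at most $n$ gates per text.

The student is any finite program with $P'$ real parameters and at most $n'$ gates per text. It may use fixed real constants, $+,-,\times,\div$, $\exp$, square roots and logarithms of positive numbers, and branching on signs. This includes ReLU layers, mixtures of experts and retrieval from tables. The program may differ arbitrarily from one text to another.

**Theorem 4.1 (Memorize or copy).** *Fix $S$ and the student program. For almost every $\theta$, the following holds for every $\theta'$ at which the student has the teacher's next-token probabilities at all positions of all texts in $S$.*

*There is a set $\mathcal B$ of at most $P'(n+n')$ token sequences with this property. For $x\in S$, let $I_x$ be the teacher's gates that lie above the first attention sublayer and after the longest prefix of $x$ in $\mathcal B$, if there is one. Then there are rational matrices with $\Lambda_x\Gamma_x=I$ such that every small steering $\tau$ of the gates $I_x$ satisfies*
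$$
\begin{aligned}
u(x;\tau)&=u'(x;\Gamma_x\tau),\\
a_{I_x}(x;\tau)-a_{I_x}(x;0)&=\Lambda_x\big(a'(x;\Gamma_x\tau)-a'(x;0)\big).
\end{aligned}\tag{3}
$$
*If the student's steered nodes are analytic for all steerings, then (3) holds for all $\tau$.*

The proof is in App. F. Suppose the models agree on all such texts of a given length. A uniformly random one has a prefix in $\mathcal B$ longer than $\ell$ with probability at most $P'(n+n')k^{-\ell}$. So on a typical text, the student contains the teacher's computation at all but logarithmically many initial positions.

**Interpretable properties.** Suppose a concept is recovered by a linear probe $w^\top a$ on the hidden layers of a minimal teacher. By Theorem 3.3, the probe $\Lambda^\top w$, with an adjusted bias, recovers it in every exact student. If the steering vector $\tau$ controls a behavior of the teacher, then $\Gamma\tau$ controls it identically in the student. Differentiating (1) gives $\partial_\tau u=(\partial_{\tau'}u')\Gamma$, so gradient attributions transfer as well.

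## 5 Examples

Three examples show what cannot be improved. A scalar output $u$ stands for the two logits $(u,-u)$.

**Example 5.1 (Discrete inputs and unbounded weights).** Let the teacher be a tanh perceptron without biases. It is minimal for almost all weights (App. D), and $a$ and $u$ are odd functions. For an odd algebraic function $\chi$, define the student
$$u'(x)=\chi(x)\,u\big(\chi(x)x\big).$$
Its pre-activations are even. Under any symmetric $p_x$, they are therefore uncorrelated with all pre-activations of the teacher.

On the cube $\{\pm1\}^d$, the choice $\chi(x)=x_1$ gives $u'=u$. So on discrete inputs, no single probe need exist. For a symmetric density, the choice $\chi(x)=\beta x_1/\sqrt{1+\beta^2x_1^2}$ gives $d_{\rm logit}\to0$ as $\beta\to\infty$, by dominated convergence. So Theorem 3.7 needs bounded weights.

**Example 5.2 (No universal exponent).** Let $p_x$ be uniform on $[0,1]$, and take
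$$u(x)=e^x,\qquad u'(x)=e^{x+\varepsilon x^2}\sum_{i<j}\frac{(-\varepsilon x^2)^i}{i!}.$$
Then $d_{\rm logit}=O(\varepsilon^j)$. The best affine prediction of $x$ from $x+\varepsilon x^2$ has error of order $\varepsilon$. Hence $\alpha\le1/j$ for this architecture.

**Example 5.3 (The memorization count).** The proof of Theorem 4.1 uses only properties (T1) and (T2) of the teacher, stated in App. D. They also hold for $u(x)=e^{\theta x}$ on rationally independent reals $x$, viewed as texts of length one.

Split the inputs into $J$ groups of size $n'+1$. Let the student store $\theta$ and the sum of $u$ over each group. On input $x$, it subtracts the other $n'$ exponentials from the stored sum. The outputs agree. However, the steered teacher is strictly convex in $\tau$, while the steered student is concave. So (3) fails at the teacher's gate on all $J(n'+1)=(P'-1)(n+n')$ inputs. For teachers with (T1) and (T2), the bound $P'(n+n')$ is thus essentially sharp.

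## 6 Discussion and Conclusion

**Limitations.** **(i)** The constants in Theorem 3.7 are not explicit, so it gives no numerical guarantee at the error levels reached in training. **(ii)** The results concern exact real arithmetic. Theorem 4.1 excludes a null set of teachers, and we do not show that training avoids it. **(iii)** The shared representation consists of the pre-activations of gates. We obtain nothing about purely polynomial or ReLU teachers, and the error-function form of GELU is outside our class. **(iv)** The probe $\Lambda$ may combine several layers of the student.

**Notions of representational similarity.** On continuous inputs, equal distributions force agreement under both probing and steering. On discrete inputs, correlations across the data can vanish (Example 5.1), while Theorem 4.1 still guarantees agreement under steering within each text. This suggests comparing language models by their responses to interventions, as well as by correlations between their activations.

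**Conclusion.** A conditional distribution determines a hidden representation that every network computing it must contain. For generic perceptrons and transformers, this representation consists of all their pre-activations. Finding explicit exponents for common student architectures is an open problem.

## A Additional Related Work

**Identifiability of hidden layers.** Recovery of weights from the input–output map has been studied for tanh networks (Fefferman, 1994; Vlačić and Bölcskei, 2021), linear attention (Henry et al., 2025), polynomial residual networks (Dahlgren et al., 2026), and normalized attention and LLaMA-style decoders (Konda, 2026a,b). Our question differs because the second network need not have weights or layers that correspond to those of the first.

**Alignment of representations.** Lee and Kondor (2026) prove affine alignment at the readout and leave upstream layers open. Yamins and Nayebi (2026) study minimal solutions of a task and derive alignment of individual units from affine alignment of adjacent layers. Our notion of minimality counts gates over all architectures.

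**Origins of the method.** Our main external tool is the theorem of Ax (1971). The principle that algebraic relations among exponentials and logarithms arise from rational linear relations is also expressed by the structure theorem of Risch (1979). Lemma C.2 is the standard predimension argument for exponential fields (Zilber, 2005; Kirby, 2010). Rescaling an exponential inside an identity is a device of Liouville (see Ritt, 1948), and Lemma C.4 applies it at all depths at once. Bays et al. (2010) use Ax's theorem at generic parameter values. To our knowledge, the resulting theorems on networks are new.

## B Definitions and Background Material

**Theorem B.1 (Ax, 1971, Theorem 3).** *Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $\mathbb L$. Suppose that elements $y_1,\dots,y_n$ and nonzero elements $z_1,\dots,z_n$ satisfy $Dz_i=z_i\,Dy_i$ for all $D\in\Delta$. If the $y_i$ are $\mathbb Q$-linearly independent modulo $\mathbb L$, then*
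$$\operatorname{trdeg}_{\mathbb L}\mathbb L(y,z)\ge n+\operatorname{rank}(Dy_i)_{D,i}.$$

**Theorem B.2 (Łojasiewicz; see Bierstone and Milman, 1988).** *The zero set $Z$ of a real-analytic function $f$ on an open subset of $\mathbb R^P$ is a locally finite union of connected analytic submanifolds. If $f$ is defined on all of $\mathbb R^P$, $Z\neq\emptyset$ and $\mathcal K$ is compact, then $\operatorname{dist}(\cdot,Z)\le C|f|^\beta$ on $\mathcal K$ for some $C,\beta>0$.*

**Fact B.3 (Kummer theory).** *Let $\pi_1,\dots,\pi_r\in\mathbb R[\lambda]$ be pairwise non-proportional positive polynomials of degree two. Then the $2^r$ functions $\prod_{i\in J}\pi_i^{-1/2}$, for $J\subseteq\{1,\dots,r\}$, are linearly independent over $\mathbb R(\lambda)$.*

We also use two standard facts about derivations in characteristic zero. A derivation extends to a transcendental element with any prescribed value, and it extends uniquely to algebraic extensions.

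## C Theoretical Material for Sections 3.1 and 3.2

Let $\mathbb M$ be the fraction field of the real-analytic functions on a connected open set. Fix a base field $\mathbb F$ with $\mathbb R\subseteq\mathbb F\subseteq\mathbb M$, and write $\operatorname{td}$ for transcendence degree over $\mathbb F$.

A *space* is a $\mathbb Q$-vector space $A$ of analytic functions that contains $\mathbb R$ and has finite dimension $\dim A:=\dim_{\mathbb Q}(A/\mathbb R)$. All spans are over $\mathbb Q$ and include $\mathbb R$. The *span of a network* is the span of its pre-activations.

Let $\mathbb K(A)$ be the field of elements of $\mathbb M$ that are algebraic over $\mathbb F(b,e^b:b\in A)$. It suffices to adjoin a basis of $A/\mathbb R$ and its exponentials. Define
$$\delta(A)=\operatorname{td}\mathbb K(A)-\dim A .$$

Unless stated otherwise, $\mathbb F=\mathbb R(x)$. For App. F we also need *networks over a space $M$*. In these, finitely many analytic functions from $\mathbb K(M)$ take the place of the coordinates $x$, and they are held fixed under steering. An ordinary network is a network over $M=\mathbb R$.

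### C.1 Closed Spaces

**Lemma C.1.**

*(a) For $\mathbb F=\mathbb R(x)$, every space satisfies $\delta(A)\ge0$.*

*(b) For any $\mathbb F$ and any network over $M$, put $A_i=M+\operatorname{span}(a_1,\dots,a_i)$. Every node before gate $i+1$ lies in $\mathbb K(A_i)$, every node lies in $\mathbb K(A_n)$, and $\delta(A_i)\le\delta(A_{i-1})$.*

*Proof.* (a) Extend a basis of $A/\mathbb R$ by $j$ coordinate functions to a basis of $(A+\operatorname{span}(x))/\mathbb R$. The Jacobian of this basis has rank $d$. Apply Theorem B.1 with the partial derivatives. The basis and its exponentials have transcendence degree at least $\dim A+j+d$ over $\mathbb R$. Removing the $j$ added exponentials loses at most $j$, and passing to the base $\mathbb R(x)$ loses $d$.

(b) The claims about nodes follow by induction, since each algebraic node is algebraic over the earlier nodes and the inputs. If $a_i\in A_{i-1}$, nothing changes at gate $i$. Otherwise the dimension grows by one. One of $a_i$ and $e^{a_i}$ is an earlier node, so the transcendence degree grows by at most one. ∎

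For $\mathbb F=\mathbb R(x)$, call $A$ *closed* if $\delta(A)=0$. By Lemma C.1, the span of a network is closed, as is the span of each initial segment of its gates.

**Lemma C.2.** *If $A$ and $B$ are closed, then $A\cap B$ is closed and $\mathbb K(A)\cap\mathbb K(B)=\mathbb K(A\cap B)$.*

*Proof.* Put $\mathbb L=\mathbb K(A)\cap\mathbb K(B)$, which contains $\mathbb K(A\cap B)$. The field $\mathbb K(A+B)$ is algebraic over the compositum of $\mathbb K(A)$ and $\mathbb K(B)$. Submodularity of transcendence degree and Lemma C.1(a) give
$$
\begin{aligned}
\operatorname{td}\mathbb K(A+B)+\operatorname{td}\mathbb L&\le\dim A+\dim B\\
&=\dim(A+B)+\dim(A\cap B)\\
&\le\operatorname{td}\mathbb K(A+B)+\operatorname{td}\mathbb K(A\cap B).
\end{aligned}
$$
Equality must hold throughout. Thus $A\cap B$ is closed, and $\mathbb L$ is algebraic over $\mathbb K(A\cap B)$. The latter field is algebraically closed in $\mathbb M$, so it equals $\mathbb L$. ∎

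**Lemma C.3.** *Let $B$ be a closed subspace of the span of a network, and let the entries of $u$ be analytic functions in $\mathbb K(B)$. Then a network with $\dim B$ gates computes $u$.*

*Proof.* Let $A_i$ be the span of the first $i$ pre-activations, and put $B_i=B\cap A_i$. Whenever $B_i\ne B_{i-1}$, the dimension grows by one, and we can choose $b=a_i+b_0\in B_i$ with $b_0\in A_{i-1}$.

If gate $i$ is an exponential, then $b\in\mathbb K(A_{i-1})$. If it is a logarithm, then $e^b\in\mathbb K(A_{i-1})$. Both $b$ and $e^b$ lie in $\mathbb K(B)$. By Lemma C.2, one of them lies in $\mathbb K(B_{i-1})$.

Add that function to the new network as an algebraic node, using its minimal polynomial over the previous nodes and inputs, with denominators cleared. Obtain the other function with one gate. After $\dim B$ such steps, add the entries of $u$ as algebraic nodes. ∎

### C.2 Identities Persist Under Steering

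**Lemma C.4.** *For any $\mathbb F$, consider a network over $M$ with span $A$ such that $\delta(M+A)=\delta(M)$. Let $\varphi:M+A\to\mathbb R$ be $\mathbb Q$-linear with $\varphi(M)=0$, and put $\tau_l=\varphi(a_l)$. There is a derivation $D$ of $\mathbb K(M+A)$ that vanishes on $\mathbb K(M)$ and satisfies*
$$\frac{De^b}{e^b}=Db+\varphi(b)\qquad(b\in M+A). \tag{4}$$
*At regular points, every node $g$ satisfies*
$$\frac{d^j}{ds^j}\,g(\cdot\,;s\tau)\Big|_{s=0}=D^jg\qquad(j\ge0). \tag{5}$$
*In particular, a node that vanishes identically still vanishes under such steerings.*

*Proof.* Use the spaces $A_i$ of Lemma C.1(b). The sequence $\delta(A_i)$ is nonincreasing and has equal endpoints, so it is constant.

Start with $D=0$ on $\mathbb K(M)$, where (4) holds. If $A_i\neq A_{i-1}$, the transcendence degree grows by one. The output of gate $i$ is then transcendental over $\mathbb K(A_{i-1})$. Define $D$ on this output so that (4) holds for $b=a_i$, and extend it to the algebraic extension $\mathbb K(A_i)$. Both sides of (4) are $\mathbb Q$-linear in $b$, so (4) holds on all of $A_i$.

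To prove (5), treat the inputs and nodes as indeterminates. Define rational functions $X_i$ recursively by
$$X_i=-\frac{\sum_{j<i}X_j\,\partial_{g_j}\Phi_i}{\partial_{g_i}\Phi_i},\qquad X_i=g_i(X_j+\tau_l),\qquad X_i=\frac{X_j}{g_j}-\tau_l .$$
The three formulas apply when $g_i$ is an algebraic node, the gate $\exp g_j$ with index $l$, and the gate $\log g_j$ with index $l$, respectively. No denominator vanishes at a regular point.

Differentiating the steered computation shows that it solves $dg_i/ds=X_i(g)$. Applying $D$ to the equations $\Phi_i=0$ and using (4) shows that $Dg_i=X_i(g)$. Both sides of (5) are therefore obtained by applying the vector field $\sum_iX_i\partial_{g_i}$ to the indeterminate $g$ a total of $j$ times, and then substituting the unsteered nodes.

Finally, if $g\equiv0$, then all derivatives in (5) vanish. The steered node is analytic in $s$, so it is zero. ∎

For an ordinary network, the hypothesis on $\delta$ is automatic. The vectors $\tau=\varphi(a)$ are then exactly the admissible steerings.

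### C.3 Proof of Theorem 3.3

Let $\mathcal N$ be minimal, with $n$ gates and span $A$. Let $\mathcal N'$ have the same logits and span $A'$. By Lemma C.2, the logits lie in $\mathbb K(A\cap A')$, and $A\cap A'$ is closed. Lemma C.3 and minimality give
$$n\le\dim(A\cap A')\le\dim A\le n .$$
Hence $\mathcal N$ satisfies (D1), and $A\subseteq A'$. The inclusion means that $a=\Lambda a'+c$ for a rational matrix $\Lambda$.

By (D1), there are $\mathbb Q$-linear maps $\varphi_i:A'\to\mathbb Q$ that vanish on $\mathbb R$, with $\varphi_i(a_i)=1$ and $\varphi_i(a_j)=0$ for $j\ne i$. Let $\Gamma$ have columns $\varphi_i(a')$. These columns are admissible. Applying $\varphi_i$ to $a=\Lambda a'+c$ gives $\Lambda\Gamma=I$.

Concatenate the two networks and append the nodes $u-u'$ and $a-\Lambda a'-c$. This is a network with span $A'$, and the appended nodes vanish identically. An admissible steering $\tau'=\varphi(a')$ extends to it by steering $\mathcal N$ with $\varphi(a)=\Lambda\tau'$. Lemma C.4 now gives (1).

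If $\mathcal N'$ is also minimal, then $\Lambda$ is square and has a right inverse. ∎

### C.4 Proof of Theorem 3.5

**Diversity implies minimality.** Let a network with span $A$ satisfy (D2), and let $A^*$ be the span of a minimal network with the same logits. By Theorem 3.3, $A^*\subseteq A$.

If the inclusion were strict, some nonzero $\mathbb Q$-linear map $\varphi:A\to\mathbb Q$ would vanish on $A^*$. The steering $q=\varphi(a)$ would be nonzero, rational and admissible, with $\Lambda q=0$. By (1), it would not change the logits, contradicting (D2).

So $A=A^*$, and this space lies in the span of every network with the same logits. This proves the second claim of the theorem. If (D1) also holds, the network has $\dim A^*$ gates and is minimal.

**Minimality implies diversity.** We obtained (D1) in App. C.3. Suppose that (D2) fails for some $q\ne0$. By (D1), $q=\varphi(a)$ for a nonzero $\varphi:A\to\mathbb Q$ vanishing on $\mathbb R$. Let $D$ be the derivation of Lemma C.4, and let $\mathbb L\subseteq\mathbb K(A)$ be its kernel. By (5), the logits lie in $\mathbb L$. Put
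$$B_1=\{b\in A:De^b=0\},\qquad B=B_1\cap\ker\varphi .$$
Then $B\neq A$, and (4) gives $\mathbb K(B)\subseteq\mathbb L$. We claim that
$$\operatorname{trdeg}_{\mathbb L}\mathbb K(A)\ge\dim A-\dim B. \tag{6}$$

We first choose an element $s$ with $Ds=1$.

- If $B_1\neq B$, take $s\in B_1$ with $\varphi(s)=-1$. Then $Ds=1$ by (4). Since $\varphi$ takes rational values, $\dim B_1=\dim B+1$.
- If $B_1=B$, adjoin an indeterminate $s$ and set $Ds=1$.

Let $b_1,\dots,b_j$ be a basis of $A/B_1$, and put $y_i=b_i+s\varphi(b_i)$. By (4), $Dy_i=De^{b_i}/e^{b_i}$. By the definition of $B_1$, no nonzero rational combination of the $y_i$ is killed by $D$. Theorem B.1 therefore gives
$$\operatorname{trdeg}_{\mathbb L}\mathbb K(A)(s)\ge j+1.$$
For $j=0$, this inequality holds because $Ds\neq0$.

In the first case, $s\in\mathbb K(A)$ and $j+1=\dim A-\dim B$. In the second case, removing $s$ loses one, and $j=\dim A-\dim B$. This proves (6).

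Since $A$ is closed, (6) and Lemma C.1(a) give
$$\operatorname{td}\mathbb L\le\dim B\le\operatorname{td}\mathbb K(B)\le\operatorname{td}\mathbb L .$$
So $B$ is closed and $\mathbb L=\mathbb K(B)$. By Lemma C.3, the logits can be computed with $\dim B<n$ gates, contradicting minimality. ∎

## D Diversity of Perceptrons and Transformers

For a fixed nonzero rational $q$, the weights at which (D1) or (D2) fails form the common zero set of a family of analytic functions. This set is null unless it contains all weights. There are countably many $q$. To prove Proposition 3.6, it therefore suffices to find suitable weights for each $q$ and each of the two conditions.

### D.1 Perceptrons

Let $\ell$ be the highest layer on which $q$ is nonzero, and let $j$ be a neuron of this layer with $q_j\neq0$.

Suppose that $q^\top a$ is constant in $x$ for all weights. Differentiating in the incoming weights of neuron $j$ shows that $h^{\ell-1}$ is constant in $x$ for all weights, which is false. This gives (D1).

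For (D2), set $W^\ell=0$, so that steering lower layers has no effect. Above layer $\ell$, keep only one path, from neuron $j$ to one logit. The derivative in (D2) is $q_j$ times a product of factors that are nonzero for generic biases and path weights. For tanh, they are also nonzero when all biases vanish, which covers Example 5.1. ∎

### D.2 Transformers

We treat vector and token inputs together. For vector inputs, let $Y$ be the set of positions. For token inputs, let $Y$ be the set of nonempty prefixes of texts in $S$. By causality, the computation at a position depends only on the prefix ending there.

In the token case, regard pre-activations as functions of $\theta$. Let $\mathcal W$ be the span of those in the first attention sublayer. Let $a_y$ list all other pre-activations at the last position of $y\in Y$.

**Lemma D.1.** *A transformer with token inputs has the following properties.*

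- ***(T1)*** *The entries of all $a_y$, $y\in Y$, are $\mathbb Q$-linearly independent modulo $\mathcal W$.*
- ***(T2)*** *Let $x\in S$, and let $q\ne0$ be a rational steering of the gates on $x$ above the first attention sublayer. Then $\frac d{ds}u(x;sq)|_{s=0}$ is not identically zero in $\theta$.*

*Proof of Lemma D.1 and of Proposition 3.6 for transformers.*

**Step 1: a separating line.** We construct a one-parameter family in which every sublayer, except the first one in the token case, receives the same states $h_y(\lambda)$. These states will be affine in $\lambda$, and the polynomials
$$\pi_y(\lambda)=1+\|h_y(\lambda)\|^2$$
will have degree two and be pairwise non-proportional.

For vector inputs, set all output weights to zero and move the input along a generic line.

For tokens, set all output weights to zero except for one first-layer head, whose output weight is $\lambda O$. If $y$ ends in the token $\nu$, then
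$$h_y(\lambda)=E(\nu)+\lambda Oz_y,\qquad z_y=V\sum_\omega\mu_\omega(y)\,\overline{E(\omega)} .$$
Here $\mu_\omega(y)$ is the total attention that the head pays to occurrences of token $\omega$. Generically $Oz_y\ne0$, so $\pi_y$ has degree two. The ratio of its linear coefficient to its constant coefficient is
$$\frac{2E(\nu)^\top Oz_y}{1+\|E(\nu)\|^2}.$$
It suffices to show that this analytic function of the weights determines $y$. Generic weights then separate all the finitely many pairs.

Suppose that $y$ and $y'$ give the same function. Varying $O$ shows that the matrices $E(\nu)z_y^\top/(1+\|E(\nu)\|^2)$ agree. Since $m\ge2$, embeddings of different tokens are generically not parallel. So the last tokens agree, and $z_y\equiv z_{y'}$.

Let $\xi_\omega,\eta_\omega$ be the first two coordinates of $\overline{E(\omega)}$. They vary freely over an open set. Choose $K$ so that $K\overline{E(\omega)}=\xi_\omega\kappa$, choose a nonzero $V$ that reads only the second coordinate, and choose $Q$ so that $Q\overline{E(\nu)}=\zeta$. Since $R$ has infinite order, we can fix $\kappa$ and $\zeta$ so that the numbers $\rho_r=\zeta^\top R^r\kappa$ are distinct for all offsets $r$ that occur. Then
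$$\mu_\omega(y)=\frac{f_\omega^y(\xi_\omega)}{\sum_{\omega'}f_{\omega'}^y(\xi_{\omega'})},\qquad f_\omega^y(\xi)=\sum_{r:\;y_{|y|-r}=\omega}e^{\rho_r\xi}.$$
Varying the $\eta_\omega$ gives $\mu_\omega(y)=\mu_\omega(y')$ for all $\omega$. Thus $y$ and $y'$ contain the same tokens.

If they contain only one token, both have length one, by our assumption on $S$. Otherwise, the ratio $f_\omega^y(\xi_\omega)/f_\omega^{y'}(\xi_\omega)$ is the same for all their tokens $\omega$. The variables $\xi_\omega$ are independent, so this ratio is constant. Linear independence of the functions $e^{\rho_r\xi}$ shows that each token occurs at the same offsets in $y$ and $y'$. Hence $y=y'$.

**Step 2: (D1) and (T1).** Consider a nontrivial rational combination of pre-activations. In the vector case, suppose it is constant in $x$ for all weights. In the token case, suppose it is constant in $\theta$ and involves a gate above the first sublayer.

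Choose a unit that occurs in it, from the highest sublayer that occurs. The pre-activations of this unit are linear in its weight $w$ or $Q$, and no other term depends on that weight. Subtracting the combination with this weight set to zero shows that the unit's own part is constant. Restrict this part to the line of Step 1.

For a neuron, it equals
$$\sum_yq_y\,(w^\top h_y)\,\pi_y^{-1/2}.$$
For a head, it equals a rational function of $\lambda$ plus
$$\sum_{y'\prec y}q_{yy'}\,\big(h_y^\top Q^\top R^{|y|-|y'|}Kh_{y'}\big)\,(\pi_y\pi_{y'})^{-1/2}.$$
Here $y'\prec y$ means a proper prefix or an earlier position, and $|y|$ is the length or the position. For generic $w,Q,K$, the polynomials in parentheses are nonzero. Fact B.3 forces all the coefficients $q$ of this unit to vanish, a contradiction.

**Step 3: (D2) and (T2).** Choose a unit and a position $t$ at which the steering $q$ is nonzero. Start from the family of Step 1 and switch on the output weight of this unit. Its inputs are unaffected by steering, because every other steered unit has zero output weight.

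For a neuron, the derivative of the final state at $t$ is
$$q_t\,o\,(v^\top\bar h_t)(w^\top\bar h_t)\,\sigma'(w^\top\bar h_t),$$
which is generically nonzero. For a head, take $Q=0$. The derivative is then
$$\frac1t\,OV\sum_{t'\le t}(q_{tt'}-\hat q)\,\bar h_{t'},$$
where $q_{tt}=0$ and $\hat q$ is the mean of the $q_{tt'}$. The coefficients are not all zero. By Fact B.3, this vector is nonzero for generic $\lambda,O,V$.

The map $h\mapsto\bar h$ has an invertible Jacobian. So the logits at position $t$ have nonzero derivative for generic $G$. ∎

## E Proof of Theorem 3.7

The function $f(\theta')=d_{\rm logit}^2(p,p')$ is analytic, being the integral of a jointly analytic function over a compact set. Let $Z$ be its zero set. If $Z$ is empty, then $f$ is bounded away from zero on $\mathcal K$, and (2) holds with $\Lambda,\Gamma,c$ equal to zero and $C$ large. Assume now that $Z\ne\emptyset$.

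Fix $x_0\in\mathcal X$. For rational $\Lambda,\Gamma$, put $c=a(x_0)-\Lambda a'(x_0)$. Let $e_{\Lambda,\Gamma}(\theta',x,\tau)$ be the vector formed by the two differences in (2). It is analytic in all its arguments. Let $Z_{\Lambda,\Gamma}$ be the closed set of $\theta'$ at which it vanishes for all $x$ and $\tau$.

At $\theta'\in Z$, the logits agree on a set of positive measure, hence on all of $\mathcal X$. By Theorem 3.3, the countably many sets $Z_{\Lambda,\Gamma}$ cover $Z$.

Decompose $Z$ into connected analytic manifolds by Theorem B.2. On each manifold, Baire's theorem gives a set $Z_{\Lambda,\Gamma}$ containing a nonempty relatively open subset. By the identity theorem, it contains the whole manifold. Local finiteness now shows that finitely many pairs $(\Lambda,\Gamma)$ cover any bounded part of $Z$.

For $\theta'\in\mathcal K$, choose a nearest point $\theta''\in Z$. All these points lie in one closed ball containing $\mathcal K$. Theorem B.2 gives
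$$\|\theta'-\theta''\|\le C\,d_{\rm logit}(p,p')^{\alpha}.$$
One of finitely many functions $e_{\Lambda,\Gamma}$ vanishes at $\theta''$. Each of them is Lipschitz in $\theta'$ on the ball, uniformly for $x\in\operatorname{supp}p_x$ and $\|\tau\|\le1$. This proves (2).

Finally, let $r$ be the residual of the affine least-squares regression of $h$ on $a'$. By (2) at $\tau=0$, $\mathbb E\|r\|^2=O(d_{\rm logit}^{2\alpha})$. Let $\rho_i$ be the canonical correlations, padded with zeros to the dimension of $h$. With $\Sigma$ denoting covariance,
$$\sum_i(1-\rho_i)\le\sum_i(1-\rho_i^2)=\operatorname{Tr}(\Sigma_h^{-1}\Sigma_r)\le\frac{\mathbb E\|r\|^2}{\lambda_{\min}(\Sigma_h)} .$$
This gives the bound on $m_{\rm CCA}$. ∎

## F Proof of Theorem 4.1

Tokens cannot be varied continuously, so we let the teacher's weights play the role of the input.

**Step 1: the student as a function of the teacher.** Fix one of the finitely many choices of execution paths for the student on $S$, including the sign of each tested node. Consider the pairs $(\theta,\theta')$ at which these paths are followed and the logits agree on $S$. They form the zero set $Z$ of an analytic function on an open set. By Theorem B.2, $Z$ is a countable union of analytic manifolds.

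By Sard's theorem, the critical values of the projections of these manifolds to $\theta$ form a null set. Discard this set for every choice of paths.

Let $\theta_0$ be any remaining teacher, and let $\theta_0'$ be any matching student. The projection is a submersion at $(\theta_0,\theta_0')$. Hence there are a ball $U$ around $\theta_0$ and an analytic map $\theta\mapsto\theta'(\theta)$ on $U$, with $\theta'(\theta_0)=\theta_0'$, whose graph lies in $Z$. All nodes of both models become analytic functions on $U$, and every point of $U$ is regular.

Use the notation of App. C on $U$, with $\mathbb F=\mathbb R(\theta,\theta'(\theta))$. This field has transcendence degree at most $P'$ over $\mathbb R(\theta)$. Lemma C.1(a), applied with base $\mathbb R(\theta)$, therefore gives
$$\delta(A)\ge-P'\qquad\text{for every space }A. \tag{7}$$

**Step 2: the memory.** For $X\subseteq S$, let $A_X$ be the span of the pre-activations of both models on the texts in $X$. We have $\delta(A_\emptyset)=0$. By Lemma C.1(b), adding a text never increases $\delta$.

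Starting from the empty set, add a text whenever doing so strictly decreases $\delta$. By (7), this stops at a set $X$ of at most $P'$ texts. The space $M=A_X$ then satisfies
$$\dim M\le P'(n+n'),\qquad\delta(M+A_{\{x\}})=\delta(M)\quad\text{for all }x\in S .$$
So for each $x\in S$, Lemma C.4 applies to the concatenation of the two computations on $x$, viewed as a network over $M$.

**Step 3: memorized prefixes.** Let $\mathcal B$ consist of those $y\in Y$ for which the entries of $a_y$ are $\mathbb Q$-linearly dependent modulo
$$M+\mathcal W+\operatorname{span}(a_{y'}:y'\prec y).$$
Each $y\in\mathcal B$ yields an element $m_y\in M$ of the form
$$m_y=q_y^\top a_y+\sum_{y'\prec y}q_{yy'}^\top a_{y'}+w_y,\qquad q_y\neq0,\quad w_y\in\mathcal W .$$
These elements are linearly independent modulo $\mathbb R$. Indeed, in a nontrivial relation among them, take a longest $y$ that occurs. Then $a_y$ appears only in the term $m_y$, contradicting (T1). Hence $|\mathcal B|\le\dim M\le P'(n+n')$.

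**Step 4: the steering map.** Fix $x\in S$. Let $\tilde a$ list the teacher's pre-activations on $x$ outside $I_x$, and put $M_x=M+\operatorname{span}(\tilde a)$. The entries of $a_{I_x}$ are linearly independent modulo $M_x$. Otherwise, the last position of $I_x$ involved in a relation would end a prefix in $\mathcal B$.

For each $i\in I_x$, choose a $\mathbb Q$-linear map $\varphi_i:M+A_{\{x\}}\to\mathbb Q$ with $\varphi_i(a_i)=1$ that vanishes on $M_x$ and on the other entries of $a_{I_x}$. Let $\Gamma_x$ have columns $\varphi_i(a')$.

The functional $\sum_i\tau_i\varphi_i$ steers the gates $I_x$ by $\tau$, the teacher's other gates by zero, and the student by $\Gamma_x\tau$. Lemma C.4, applied to the nodes $u-u'$, gives the first identity in (3).

**Step 5: the readout map.** Suppose that some entry of $a_{I_x}$ lies outside $M_x+\operatorname{span}(a')$. Then there is a rational-valued functional $\varphi$ that vanishes on this space and has $q=\varphi(a_{I_x})\ne0$. It steers the teacher by $q$ and leaves the student unchanged. By Lemma C.4, $\frac d{ds}u(x;sq)|_{s=0}$ vanishes on $U$, and hence for all $\theta$. This contradicts (T2).

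Therefore there are rational matrices $\Lambda_x,\tilde\Lambda$ and a vector $b$ with entries in $M$ such that
$$a_{I_x}=\Lambda_xa'+\tilde\Lambda\tilde a+b .$$
Applying the $\varphi_i$ gives $\Lambda_x\Gamma_x=I$. By Lemma C.4, this relation persists under the steerings of Step 4, with $b$ held fixed. The vector $\tilde a$ does not change either, since its gates lie in the first attention sublayer or at earlier positions. Subtracting the unsteered relation gives the second identity in (3).

**Step 6: branches.** We have steered the student along a fixed execution path. A tested node that is nonzero at $\theta_0$ keeps its sign for small $\tau$. A tested node that is zero at $\theta_0$ vanishes on all of $U$, by the definition of $Z$, and so remains zero by Lemma C.4. The steered program therefore follows the same path, and (3) holds at $(\theta_0,\theta_0')$ for small $\tau$. If the student's steered nodes are analytic for all steerings, the identity theorem extends (3) to every $\tau$. ∎
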